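\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\hp}{\hat p}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\slce}{\mathrm{SLCE}}
\newcommand{\slcehat}{\widehat{\mathrm{SLCE}}}

\title{Local Calibration: Optimal Sample Complexity\\ for Every Monotone Radial Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local calibration error (LCE) audits a classifier by comparing confidence with accuracy in a kernel neighborhood of each input. Luo et al.\ showed that $\widetilde O(d/(\alpha^4\epsilon^2))$ samples estimate it uniformly to accuracy $\epsilon$, where $d$ is the feature dimension and $\alpha$ is the least mass of a neighborhood. In this work, we determine the dimension-free sample complexity for every monotone radial kernel in an $\ell_p$ norm, $1\le p\le2$. At confidence $1-\delta$ and for small $\epsilon$, it is $\Theta((J(\alpha)+\log(1/\delta))/(\alpha\epsilon^2))$, where $J$ is an explicit functional of the kernel and the constants are absolute. The usual estimator attains this rate at all bandwidths simultaneously, with no assumption of positive definiteness or bounded features. For the Laplacian kernel used by Luo et al., the rate is $\Theta(\log(1/(\alpha\delta))/(\alpha\epsilon^2))$ in every dimension. For the triangle and Epanechnikov kernels, $1/(\alpha\epsilon)^2$ samples are necessary in high dimension. Our main tool is a localized contraction inequality for Gaussian widths that loses no logarithmic factor.
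\end{abstract}

\section{Introduction}

A diagnostic model can be calibrated over a whole population and still be overconfident for one small group of patients. To find such groups without naming them in advance, \citet{luo} introduced the local calibration error (LCE). It averages the gap between confidence and accuracy over the inputs that resemble a given one.

However, small neighborhoods contain little data. A neighborhood of mass $\alpha$ receives about $\alpha n$ of $n$ samples, so one might hope to reach accuracy $\epsilon$ with about $1/(\alpha\epsilon^2)$ samples. The guarantee of \citet{luo} asks for $d/\alpha^3$ times as many, and neural features often have $d$ in the thousands. It also requires the bandwidth to be fixed beforehand, whereas in practice the bandwidth is chosen by looking at the data.

In this work, we show that for radial kernels the price of auditing all neighborhoods at all bandwidths is a single number $J(\alpha)$, which measures how abruptly the kernel decays. Depending on the kernel, it can be as small as $\log(1/\alpha)$ or polynomial in $1/\alpha$. It does not depend on the dimension, the diameter of the feature space, or the number of confidence bins.

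We make three contributions. (1) We prove that $O((J(\alpha)+\log(1/\delta))/(\alpha\epsilon^2))$ samples suffice, uniformly over inputs and bandwidths. (2) We prove a matching lower bound against all estimators, for each kernel separately. (3) Under the more general assumptions of \citet{luo}, we reduce $d/\alpha^4$ to $d/\alpha$ and show that this is optimal up to logarithms.

\section{Background and Related Work}

\subsection{The Local Calibration Error}

Fix a classifier $f:\Xc\to\mathcal Y$, a confidence function $\hp:\Xc\to[0,1]$, a feature map $\phi:\Xc\to\R^d$, and a finite partition of $[0,1]$ into bins. Write $B(c)$ for the bin of $c$. For a kernel $k_\gamma$ with values in $[0,1]$ and a random labeled example $(X,Y)$, put
\[
K_{x,\gamma}(x')=k_\gamma(x,x')\,\ind{\hp(x')\in B(\hp(x))},\qquad R=\hp(X)-\ind{f(X)=Y}.
\]
The \emph{local mass} $M_\gamma$ and the \emph{signed local calibration error} are given by
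\[
M_\gamma(x)=\E K_{x,\gamma}(X),\qquad A_\gamma(x)=\E[R\,K_{x,\gamma}(X)],\qquad \slce_\gamma(x)=A_\gamma(x)/M_\gamma(x),
\]
with $0/0=0$. The LCE is $|\slce_\gamma(x)|$, and the MLCE is its supremum over $x$. Replacing expectations by averages over $n$ i.i.d.\ examples gives $\hat M_\gamma$, $\hat A_\gamma$ and $\slcehat_\gamma$. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

\subsection{Existing Estimation Guarantees}

\citet{luo} fix $\gamma$ and work under three assumptions.
\begin{itemize}
\item[(A)] $k_\gamma(x,x')=g((\phi(x)-\phi(x'))/\gamma)$, where $g:\R^d\to[0,1]$ is $L$-Lipschitz in some norm.
\item[(B)] For each $\eta\in(0,1]$ there are at most $(C/\eta)^d$ inputs such that every input shares a bin with, and has features within $\eta$ of, one of them.
\item[(C)] $M_\gamma(x)\ge\alpha$ for all $x\in\Xc$.
\end{itemize}
They prove that $\widetilde O(d/(\alpha^4\epsilon^2))$ samples give $\sup_x|\slcehat_\gamma(x)-\slce_\gamma(x)|\le\epsilon$ with high probability. \citet{barbera} extend the LCE to multiclass predictions and bound its value for locally calibrated models, which is a different question from uniform estimation. Relative deviation inequalities for VC-subgraph classes \citep{lls,portier} can be used to improve the dependence on $\alpha$, but they retain a factor of at least $d$.

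\subsection{Dimension-Free Bounds}

At one bandwidth, Rademacher bounds \citep{bm} approximate averages of a positive definite kernel to additive error $O(n^{-1/2})$. For the LCE this leads to $O(\log(1/\delta)/(\alpha\epsilon)^2)$ samples. Optimistic rates for smooth losses \citep{sst} exploit small means, at the cost of powers of $\log n$. If $\sqrt{k_\gamma}$ is positive definite, as for the Laplacian and Gaussian kernels, then kernel averages are quadratic forms. In that case the single-bandwidth version of our upper bound can also be derived from the operator Bernstein inequality of \citet{minsker}. This route is not available for a general radial kernel.

The closest sharp result we know is the margin bound of \citet{ls}, which matches a lower bound of \citet{gkl}. It compares the error of a halfspace with its empirical margin loss. We need two-sided deviations, an arbitrary monotone link function, and all length scales at once. Earlier ideas used in our proofs are credited where they appear.

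\section{The Sample Complexity of the LCE}

In this section, we state our upper and lower bounds and then evaluate them for common kernels.

\subsection{Upper and Lower Bounds}

A \emph{profile} is a continuous nonincreasing function $h:[0,\infty)\to[0,1]$ with $h(0)=1$ and $\lim_{r\to\infty}h(r)=0$. We study the kernels
\begin{equation}\label{eq:kernel}
k_\gamma(x,x')=h\big(\|\phi(x)-\phi(x')\|_p/\gamma\big),\qquad 1\le p\le2 .
\end{equation}
Up to a rescaling of $\gamma$, the kernel of \citet{luo} is the case $h(r)=e^{-r}$, $p=1$. Let $\Delta(s,t)=(s-t)\log(s/t)$, the symmetrized KL divergence between Poisson laws with means $s$ and $t$. Define
\begin{equation}\label{eq:J}
J_h(\alpha)=\sup_{0\le r<r'}Q_\alpha(r,r'),\qquad
Q_\alpha(r,r')=\frac{\Delta\big(h(r)+\alpha,\;h(r')+\alpha\big)}{(1-r/r')^2}.
\end{equation}
The function $J_h$ is nonincreasing. Taking $r=0$ and $r'\to\infty$ shows that $J_h(\alpha)\ge\log(1+1/\alpha)$.

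We call an estimate $\hat S$ \emph{$(\epsilon,\alpha)$-accurate} at $(x,\gamma)$ if
\begin{equation}\label{eq:acc}
M_\gamma(x)\,\big|\hat S-\slce_\gamma(x)\big|\le\epsilon\max\{M_\gamma(x),\alpha\}.
\end{equation}
Thus the error is at most $\epsilon$ wherever the local mass is at least $\alpha$. Under (C), accuracy at every $x$ is exactly the conclusion of \citet{luo}.

\begin{theorem}\label{thm:upper}
Let $k_\gamma$ have the form \eqref{eq:kernel}, and let $\alpha,\epsilon,\delta\in(0,1)$. For every distribution of $(X,Y)$, if
\[
n\ \ge\ C\,\frac{J_h(\alpha)+\log(1/\delta)}{\alpha\epsilon^2},
\]
then with probability at least $1-\delta$ the estimate $\slcehat_\gamma(x)$ is $(\epsilon,\alpha)$-accurate for all $x\in\Xc$ and all $\gamma>0$.
\end{theorem}

None of (A), (B) and (C) is assumed. The proof is in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:lower}
(Informal) Fix any profile with $J_h(\alpha)<\infty$ and any $p\in[1,2]$. When $\epsilon$ is small enough and $d$ is large enough, every estimator needs $c\,(J_h(\alpha)+\log(1/\delta))/(\alpha\epsilon^2)$ samples, even at a single bandwidth. In every dimension, $c\log(1/(\alpha\delta))/(\alpha\epsilon^2)$ samples are needed even to estimate the MLCE under (C).
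\end{theorem}

Appendix~\ref{app:lower} gives the exact parameter ranges and the proof. It also shows that if $J_h(\alpha)=\infty$, then no dimension-free bound of order $\epsilon^{-2}$ exists.

\subsection{Choice of Kernel and Norm}

The next lemma evaluates $J_h$ for the usual kernels (proof in Appendix~\ref{app:lemma}).

\begin{lemma}\label{lem:J}
If $q\ge1$ and $u\mapsto h(e^u)^{1/q}$ is $L$-Lipschitz, then
\[
J_h(\alpha)\le q^2(1+L)^2\sup_{0<t\le1}t^{1-2/q}\log(1+t/\alpha).
\]
\end{lemma}

Table~\ref{tab:rates} lists the resulting rates. The exponent of $1/\alpha$ takes every value between $1$ and $2$, according to how the profile vanishes. For example, squaring the Epanechnikov kernel saves a factor of almost $1/\alpha$ without changing its support.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Kernel & Profile $h(r)$ & Optimal sample size\\
\midrule
Laplacian, Gaussian & $e^{-r}$, $e^{-r^2}$ & $\log(1/(\alpha\delta))/(\alpha\epsilon^2)$\\
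Cauchy, biweight & $(1+r^2)^{-1}$, $(1-r^2)_+^2$ & $\log(1/(\alpha\delta))/(\alpha\epsilon^2)$\\
Power, $1<q<2$ & $(1-r)_+^q$, $(1-r^2)_+^q$ & $(\alpha^{1-2/q}+\log(1/\delta))/(\alpha\epsilon^2)$\\
Triangle, Epanechnikov & $(1-r)_+$, $(1-r^2)_+$ & $(\alpha^{-1}+\log(1/\delta))/(\alpha\epsilon^2)$\\
\bottomrule
\end{tabular}
\caption{Minimax sample sizes under (C), for all $\alpha\le1/12$, $\epsilon\le1/100$ and $\delta\le1/8$, up to constants (depending on $q$ in the third row). The first two rows hold in every dimension. The last two are the worst case over dimensions.}
\label{tab:rates}
\end{table}

The norm matters as well. Under (A)--(C) alone, a routine use of Bernstein's inequality removes three powers of $1/\alpha$, but the dimension cannot be removed (proof in Appendix~\ref{app:general}).

\begin{proposition}\label{prop:general}
Let $\epsilon,\delta\in(0,1)$. Under (A)--(C), $\sup_x|\slcehat_\gamma(x)-\slce_\gamma(x)|\le\epsilon$ with probability at least $1-\delta$ whenever
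\[
n\ge C\,\frac{d\log(2+L/(\gamma\alpha\epsilon))+\log(1/\delta)}{\alpha\epsilon^2}.
\]
For $g(z)=e^{-\|z\|_\infty}$, at least two bins, $\alpha\le1/12$, $\epsilon\le1/300$ and $\delta\le1/8$, every estimator with this guarantee needs $c\,(d+\log(1/(\alpha\delta)))/(\alpha\epsilon^2)$ samples.
\end{proposition}

\section{Bandwidth Selection and Recalibration}

Because Theorem~\ref{thm:upper} is uniform in $\gamma$, the bandwidth may be chosen from the data, separately for each input. The condition on the local mass can be checked on the same data. Both remarks extend to LoRe, the recalibration method of \citet{luo}, which outputs the empirical version of $\E[\ind{f(X)=Y}K_{x,\gamma}(X)]/M_\gamma(x)$.

\begin{corollary}\label{cor:lore}
With the sample size of Theorem~\ref{thm:upper}, the following holds with probability at least $1-\delta$. At every $(x,\gamma)$ with $\hat M_\gamma(x)\ge2\alpha$, both $\slcehat_\gamma(x)$ and the LoRe confidence are within $\epsilon$ of their population values.
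\end{corollary}

The corollary is proved together with Theorem~\ref{thm:upper}.

\section{Conclusion}

We have shown that one functional of the profile governs the cost of estimating local calibration with a radial kernel, and that the standard estimator is optimal. Two questions remain open. For kernels such as the triangle, we have not determined the exact rate at intermediate dimensions. Also, as in \citet{luo}, our analysis treats the feature map as fixed, so it does not cover an embedding fitted on the evaluation sample.

\appendix

\section{Proof of Lemma~\ref{lem:J}}\label{app:lemma}

Let $t=h(r)>t'=h(r')$ and $v=\log(r'/r)$. By continuity we may assume $r>0$. Concavity of $t^{1/q}$ gives
\[
\tfrac1q(t-t')\,t^{1/q-1}\le t^{1/q}-t'^{1/q}\le\min\{1,Lv\}\le(1+L)\tfrac{v}{1+v}\le(1+L)(1-r/r').
\]
By concavity of the logarithm, $\log\frac{t+\alpha}{t'+\alpha}\le\frac{t-t'}{t}\log(1+t/\alpha)$. Combining the two bounds yields $Q_\alpha(r,r')\le q^2(1+L)^2t^{1-2/q}\log(1+t/\alpha)$. \qed

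\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For a family $F=(F_\tau)$ of vectors in $\R^n$, write $\Wc(F)=\E\sup_\tau\ip{G}{F_\tau}$, where $G$ is standard Gaussian. We use the elementary inequality
\begin{equation}\label{eq:elem}
(s-t)^2\le\max\{s,t\}\,\Delta(s,t)
\end{equation}
and three known facts.
\begin{itemize}
\item[(F1)] If $U,V$ are centered Gaussian processes on a finite set and $\E(U_\tau-U_{\tau'})^2\le\E(V_\tau-V_{\tau'})^2$ for all $\tau,\tau'$, then $\E\max(U_\tau+y_\tau)\le\E\max(V_\tau+y_\tau)$ for all real numbers $y_\tau$ \citep{vitale}.
\item[(F2)] If $\|F_\tau\|\le\sigma$ for all $\tau$, then $\E\exp(\lambda\sup_\tau\ip{G}{F_\tau})\le\exp(\lambda\Wc(F)+\lambda^2\sigma^2/2)$ \citep[Theorem~5.5]{blm}. Hence the width of a union of $N$ such families exceeds the largest of their widths by at most $\sigma\sqrt{2\log N}$.
\item[(F3)] For $1\le p\le2$ there is a map $\iota$ from $\R^d$ to a Hilbert space with $\|\iota(z)-\iota(z')\|^2=\|z-z'\|_p$ \citep{schoenberg}.
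\end{itemize}

\subsection{A Localized Contraction Inequality}

We first split a measure on the unit ball into subgaussian pieces. Related entropy-efficient decompositions appear in \citet{austin} and \citet{eldan}. What we need is a single entropy budget shared by all scales.

\begin{lemma}\label{lem:part}
Let $\mu$ be a probability measure with full support on a finite set $T$, and let $(w_\tau)_{\tau\in T}$ lie in the unit ball of a Hilbert space. Write $\bar w_S$ for the $\mu$-average of $w$ over $S$, and put $t_j=2^{2-j}$. There are successively finer partitions $\Pc_0=\{T\},\Pc_1,\dots$, with entropies $H_j$, such that $\sum_jt_jH_j\le2$ and
\begin{equation}\label{eq:sub}
\|\bar w_S-\bar w_P\|^2\le t_j\log\frac{e}{\mu(S\mid P)}\qquad\text{whenever }\emptyset\ne S\subseteq P\in\Pc_j .
\end{equation}
\end{lemma}

\begin{proof}
The case $j=0$ holds because $t_0=4$. To obtain $\Pc_j$ from $\Pc_{j-1}$, split a cell $P$ into $S$ and $P\setminus S$ whenever they violate \eqref{eq:sub}, until no violation remains. Put $q=\mu(S\mid P)$. A split raises the entropy by at most $\mu(P)q\log(e/q)$. It raises $\sum_P\mu(P)\|\bar w_P\|^2$ by at least $\mu(P)q\|\bar w_S-\bar w_P\|^2$, which is at least $t_j$ times the rise in entropy. That sum stays in $[0,1]$, so $\sum_{j\ge1}t_j(H_j-H_{j-1})\le1$. Since $\sum_{j\ge l}t_j=2t_l$, the claim follows.
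\end{proof}

\begin{lemma}\label{lem:contract}
Let $T$ be finite, let $(w_\tau)_{\tau\in T}$ and $v_1,\dots,v_n$ lie in the unit ball of a Hilbert space, and put $u_{\tau i}=\ip{w_\tau}{v_i}$. Let $J>0$, and let $e_i:[-1,1]\to(0,\infty)$ be monotone functions with
\[
\Delta(e_i(u),e_i(u'))\le J(u-u')^2 .
\]
Put $E_{\tau i}=e_i(u_{\tau i})$ and assume $\sum_iE_{\tau i}\le m$ for all $\tau$. Suppose that vectors $F_\tau\in\R^n$ and a centered Gaussian process $Z$ satisfy, for all $\tau,\tau'$,
\begin{equation}\label{eq:incr}
\|F_\tau-F_{\tau'}\|^2\le\sum_i\min\big\{J\bar E_i(u_{\tau i}-u_{\tau'i})^2,\ \bar E_i^2\big\}+\E(Z_\tau-Z_{\tau'})^2,
\end{equation}
where $\bar E_i=\max\{E_{\tau i},E_{\tau'i}\}$. Then $\Wc(F)\le C\sqrt{Jm}+\E\max_\tau Z_\tau$.
\end{lemma}

By \eqref{eq:elem}, one may take $F=E$ and $Z=0$, which gives $\Wc(E)\le C\sqrt{Jm}$. The proof fixes the law of the maximizing index, an idea that goes back to Fernique \citep[see][]{vh}. It then charges each scale by its information content, in the spirit of \citet{aav}.

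\begin{proof}
Dividing $e_i$, $F$, $Z$ and $m$ by $J$, we may assume $J=1$. Let $\mu$ be the law of a maximizer of $U_\tau=\ip{G}{F_\tau}$. Discard the indices of $\mu$-measure zero and apply Lemma~\ref{lem:part}. Write $P_j(\tau)$ for the cell of $\Pc_j$ containing $\tau$. Applying \eqref{eq:sub} to singletons shows that, for some $N$, $w$ is constant on each cell of $\Pc_N$.

\medskip\noindent\textbf{Step 1.} We control $E_{\tau i}$ within a cell. Let $b_{ji}(\tau)>0$ be a median of $E_{\cdot i}$ under $\mu(\cdot\mid P_j(\tau))$. Define
\[
b^*_{ji}=\max_{l\le j}b_{li},\qquad b^*_{-1,i}=0,\qquad \rho_j(\tau)^2=\sum_iE_{\tau i}^2\,\ind{E_{\tau i}>2b_{ji}(\tau)}.
\]
We claim that
\begin{equation}\label{eq:budget}
\E_\mu\sum_ib^*_{Ni}\le2m,\qquad \sum_j\frac{\E_\mu\rho_j^2}{t_j}\le Cm .
\end{equation}
If $b^*_{Ni}\ge z$, then the martingale $\mu(E_{\cdot i}\ge z\mid\Pc_j)$ reaches $1/2$. Doob's inequality gives $\mu(b^*_{Ni}\ge z)\le2\mu(E_{\cdot i}\ge z)$, and integrating over $z$ proves the first bound.

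For the second, fix $i$ and $P\in\Pc_j$, and abbreviate $E=E_{\cdot i}$, $b=b_{ji}$ and $t=t_j$. For $z\ge2b$, let $S=P\cap\{E\ge z\}$ and $S'=P\cap\{E\le b\}$. Since $e_i$ is monotone, the differences $u_{\tau i}-u_{\tau'i}$ with $\tau\in S$ and $\tau'\in S'$ all have the same sign. Their squares are at least $\Delta(z,b)$. If $S\neq\emptyset$, then \eqref{eq:sub} and $\mu(S'\mid P)\ge1/2$ give
\[
\tfrac z2\log\tfrac zb\le\Delta(z,b)\le\|\bar w_S-\bar w_{S'}\|^2\le2t\log\frac{2e^2}{\mu(S\mid P)} .
\]
Consequently, for $z\ge z_0:=\max\{2b,16t\}$,
\[
\mu(E\ge z\mid P)\le15\,(b/z)^{z/(8t)}(b/z)^{z/(8t)}\le15\min\{1,b/t\}^2\,2^{-z/(8t)}.
\]
Integrating against $2z\,dz$ and using that $b$ is a median,
\[
\E_\mu\big[E^2\ind{E>z_0}\mid P\big]\le C\min\{b,t\}^2\le2C\,\E_\mu\big[\min\{E,t\}^2\mid P\big].
\]
If $2b<E\le z_0$, then $E\le16t$, so $E^2\le256\min\{E,t\}^2$. Thus $\E_\mu\rho_j^2\le C\,\E_\mu\sum_i\min\{E_{\tau i},t_j\}^2$. The second bound in \eqref{eq:budget} follows because $\sum_j\min\{z,t_j\}^2/t_j\le4z$ for every $z>0$.

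\medskip\noindent\textbf{Step 2.} We construct a Gaussian process with larger increments than $U$. Let $D_j(\tau)$ be the linear map into $\R^n$ given by
\[
(D_j(\tau)w)_i=\big(b^*_{ji}(\tau)-b^*_{j-1,i}(\tau)\big)^{1/2}\ip{w}{v_i}.
\]
It depends on $\tau$ only through $P_j(\tau)$. Take standard Gaussian scalars $\xi_{j,P}$, $P\in\Pc_j$, and standard Gaussian vectors $\Gamma_j\in\R^n$, independent of each other and of $Z$. Set
\[
V'_\tau=\sum_{j<N}\rho_j(\tau)\,\xi_{j+1,P_{j+1}(\tau)},\qquad
V''_\tau=\sum_{j<N}\ip{\Gamma_j}{D_j(\tau)(w_\tau-\bar w_{P_j(\tau)})},
\]
and $V=V'+\sqrt2\,V''+Z$.

If $\tau$ and $\tau'$ share a cell of $\Pc_N$, the sum in \eqref{eq:incr} vanishes. Otherwise let $j<N$ be the last level at which they share a cell. In \eqref{eq:incr}, use the first entry of the minimum when $\bar E_i\le2b_{ji}$ and the second entry otherwise. The sum is then at most
\[
2\sum_ib^*_{ji}(u_{\tau i}-u_{\tau'i})^2+\rho_j(\tau)^2+\rho_j(\tau')^2
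\le2\,\E(V''_\tau-V''_{\tau'})^2+\E(V'_\tau-V'_{\tau'})^2 .
\]
Here we kept levels $0,\dots,j$ of $V''$ and level $j$ of $V'$. So (F1) applies to $U$ and $V$.

For a law $\nu$ on $T$, let $\Theta(\nu)$ be the supremum of $\E V_{\hat\tau}$ over all couplings of an index $\hat\tau\sim\nu$ with the Gaussian variables above. Mixing couplings shows that $\Theta$ is concave. Since $\mu$ has full support, $\Theta$ has a supergradient $-y$ at $\mu$. That is, $\mu$ maximizes $\Theta(\nu)+\ip{y}{\nu}$. The maximum value is $\E\max(V_\tau+y_\tau)$. By the definition of $\mu$ and (F1),
\[
\Wc(F)+\ip{y}{\mu}\le\E\max(U_\tau+y_\tau)\le\E\max(V_\tau+y_\tau)=\Theta(\mu)+\ip{y}{\mu}.
\]
It therefore suffices to bound $\E V'_{\hat\tau}$ and $\E V''_{\hat\tau}$ by $C\sqrt m$ for an arbitrary coupling with $\hat\tau\sim\mu$. From now on, $P_j$, $D_j$, $\rho_j$ and $w$ are evaluated at $\hat\tau$.

\medskip\noindent\textbf{Step 3.} We bound $\E V'_{\hat\tau}$. By Jensen's inequality,
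\[
\tfrac14\E\xi_{j,P_j}^2-H_j\le\log\E\sum_{P\in\Pc_j}\mu(P)e^{\xi_{j,P}^2/4}=\log\sqrt2 .
\]
Cauchy--Schwarz, \eqref{eq:budget} and Lemma~\ref{lem:part} now give
\[
\E V'_{\hat\tau}\le\Big(\sum_j\frac{\E\rho_j^2}{t_j}\Big)^{1/2}\Big(\sum_jt_j(4H_{j+1}+2)\Big)^{1/2}\le C\sqrt m .
\]

\noindent\textbf{Step 4.} We bound $\E V''_{\hat\tau}$, using a two-moment version of the transport inequality of \citet{talagrand}. Let $\Gc_j=\sigma(P_j,\Gamma_0,\dots,\Gamma_{j-1})$, which increases with $j$. The $\Gamma_j$ are independent, so the mutual information satisfies
\[
I(\Gamma_j;\Gc_j)=I(\Gamma_j;P_j\mid\Gamma_0,\dots,\Gamma_{j-1})\le H_j .
\]
Let $\beta_j$ and $\Sigma_j$ be the conditional mean and covariance of $\Gamma_j$ given $\Gc_j$. Gaussians maximize entropy at a given covariance, so
\[
\E\big[\|\beta_j\|^2+\operatorname{tr}\Sigma_j-n-\log\det\Sigma_j\big]\le2H_j .
\]
In particular, $\Sigma_j$ is almost surely invertible. The vector $\tilde\Gamma_j=\Sigma_j^{-1/2}(\Gamma_j-\beta_j)$ is $\Gc_{j+1}$-measurable, and it has mean zero and identity covariance given $\Gc_j$. Since $(\sqrt s-1)^2\le s-1-\log s$,
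\[
\E\|\Gamma_j-\tilde\Gamma_j\|^2=\E\big[\|\beta_j\|^2+\|\Sigma_j^{1/2}-I\|_{\rm HS}^2\big]\le2H_j .
\]
Put $m_j=\E\sum_i(b^*_{ji}-b^*_{j-1,i})$, so that $\sum_{j<N}m_j\le2m$ by \eqref{eq:budget}. Both $D_j$ and $\bar w_{P_j}$ are $\Gc_j$-measurable. Orthogonality of martingale differences gives
\[
\E\sum_{j<N}\ip{\tilde\Gamma_j}{D_j(w-\bar w_{P_j})}
=\E\Big\langle\sum_{j<N}D_j^*\tilde\Gamma_j,\,w\Big\rangle
\le\Big(\sum_{j<N}\E\|D_j\|_{\rm HS}^2\Big)^{1/2}\le\sqrt{2m}.
\]
By \eqref{eq:sub}, each of the events $\pm\ip{w-\bar w_{P_j}}{v_i}\ge z$, $z>0$, has probability at most $e^{1-z^2/t_j}$ given $P_j$. Hence $\E\|D_j(w-\bar w_{P_j})\|^2\le2e\,t_jm_j$, and
\[
\E\sum_{j<N}\ip{\Gamma_j-\tilde\Gamma_j}{D_j(w-\bar w_{P_j})}\le\sum_{j<N}\sqrt{4e\,H_jt_jm_j}\le C\sqrt m .
\]
Adding the last two displays completes the proof.
\end{proof}

\subsection{The Gaussian Width of Radial Kernels}

\begin{lemma}\label{lem:width}
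Let $h$ be a profile, let $a\in(0,1]$, and let $z_1,\dots,z_n$ be points of a Hilbert space. Let $T$ be a finite set of pairs $\tau=(x,\gamma)$, each consisting of a point and a bandwidth. If $F_{\tau i}=h(\|x-z_i\|/\gamma)$ satisfies $\sum_iF_{\tau i}\le an$ for all $\tau\in T$, then $\Wc(F)\le C\sqrt{J_h(a)\,an}$.
\end{lemma}

\begin{proof}
Assume $J_h(a)<\infty$. For $\ell\ge0$, put $a_\ell=2^{-\ell}a$ and $J_\ell=C_0(\ell+1)J_h(a)$, where $C_0$ is a large absolute constant. Note that $\log(1+1/a_\ell)\le(\ell+1)J_h(a)$. Write $r_i=\|x-z_i\|$.

\medskip\noindent\textbf{Step 1.} We decompose $F$ using density nets \citep{cdg}. Fix $\ell$, and let $r^*(x)$ be the $\lceil a_\ell n\rceil$-th smallest of the $r_i$. Scan the points $x$ occurring in $T$ in increasing order of $r^*(x)$. Keep $x$ if its set $\{i:r_i\le r^*(x)\}$ is disjoint from those of the points already kept. At most $1/a_\ell$ points are kept, and every $x$ is within $2r^*(x)$ of one of them.

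Let $c_\ell(x)$ be a point nearest to $x$ among those kept at stages $0,\dots,\ell$, and put $s_\ell=\|x-c_\ell(x)\|/3$. Then $c_\ell$ takes at most $2/a_\ell$ values, $s_\ell$ is nonincreasing in $\ell$, and
\begin{equation}\label{eq:count}
\#\{i:r_i<\tfrac32s_\ell\}<a_\ell n .
\end{equation}
Define $F^0_{\tau i}=h(\max\{r_i,s_0\}/\gamma)$ and, for $\ell\ge1$,
\[
F^\ell_{\tau i}=h(\max\{r_i,s_\ell\}/\gamma)-h(\max\{r_i,s_{\ell-1}\}/\gamma).
\]
Once $a_\ell n\le1$, \eqref{eq:count} forces $r_i\ge s_\ell$ for all $i$. So $F=\sum_\ell F^\ell$ is a finite sum. Since $\sum_\ell\sqrt{(\ell+1)2^{-\ell}}<\infty$, it suffices to prove
\begin{equation}\label{eq:piece}
\Wc(F^\ell)\le C\sqrt{J_\ell a_\ell n}.
\end{equation}
If $\ell\ge1$, indices with $s_{\ell-1}=0$ have $F^\ell_\tau=0$, and we set them aside as one class. In Steps 2--4 we fix $\ell$, restrict to the remaining indices with a given center $c_\ell(x)$, and translate that center to the origin. Then $\|x\|=3s_\ell$.

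\medskip\noindent\textbf{Step 2.} We express distances at all scales through one inner product. Define $\psi(s)=s^{-1}\mathbf 1_{[0,s^2]}\in L^2(0,\infty)$ and $\psi(0)=0$. For $s,s'>0$ we have $\ip{\psi(s)}{\psi(s')}=\min\{s,s'\}/\max\{s,s'\}$. With $0/0=0$, let
\[
w_\tau=\tfrac1{\sqrt3}\Big(\psi(\|x\|)^{\otimes2},\ \sqrt2\,\psi(\|x\|)\otimes\tfrac{x}{\|x\|}\Big),\qquad
v_i=\tfrac1{\sqrt3}\Big(\psi(\|z_i\|)^{\otimes2},\ -\sqrt2\,\psi(\|z_i\|)\otimes\tfrac{z_i}{\|z_i\|}\Big).
\]
These vectors have norm at most one. Expanding the square shows that $u_{\tau i}=\ip{w_\tau}{v_i}$ satisfies
\[
r_i^2=\max\{\|x\|,\|z_i\|\}^2\,(1+3u_{\tau i}).
\]
Put $\lambda(u)=\max\{1+3u,\frac1{16}\}^{1/2}$, so that $\log\lambda$ is nondecreasing and $24$-Lipschitz. For a profile $g$ and numbers $s\ge\|x\|/3$ and $\beta>0$, define the nonincreasing function
\begin{equation}\label{eq:link}
\varphi^{g,s,\beta}_{\tau i}(u)=\min\big\{g(\lambda(u)\|z_i\|/\beta),\ g(\lambda(u)\|x\|/\beta),\ g(s/\beta)\big\},\qquad u\in[-1,1].
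\end{equation}
We have $\frac14\max\{\|x\|,\|z_i\|\}\le\frac14(\|x\|+r_i)\le\max\{r_i,s\}$. So the truncation in $\lambda$ has no effect at $u_{\tau i}$, and
\[
\varphi^{g,s,\beta}_{\tau i}(u_{\tau i})=g(\max\{r_i,s\}/\beta).
\]
Let $\varphi$ be the function \eqref{eq:link} or any of its three entries. Since $1-r/r'\le\log(r'/r)$, definition \eqref{eq:J} gives
\begin{equation}\label{eq:linkJ}
\Delta(\varphi(u)+a',\varphi(u')+a')\le576\,J_g(a')(u-u')^2\qquad(0<a'\le1).
\end{equation}
By \eqref{eq:elem}, $\varphi$ is also $24\sqrt{2J_g(1)}$-Lipschitz.

Let $\chi(r)=\min\{1,(3-2r)_+\}^2$. Lemma~\ref{lem:J} gives $J_\chi(a')\le64\log(1+1/a')$. Define $\Phi_{\tau i}$ and an envelope $\Psi_{\tau i}$ by
\[
\Phi_{\tau i}=\Psi_{\tau i}=\varphi^{h,s_0,\gamma}_{\tau i}\quad(\ell=0),\qquad
\Phi_{\tau i}=\varphi^{h,s_\ell,\gamma}_{\tau i}-\varphi^{h,s_{\ell-1},\gamma}_{\tau i},\quad
\Psi_{\tau i}=\varphi^{\chi,s_\ell,s_{\ell-1}}_{\tau i}\quad(\ell\ge1).
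\]
Then $F^\ell_{\tau i}=\Phi_{\tau i}(u_{\tau i})$, and the following properties hold.
\begin{itemize}
\item[(i)] $0\le\Phi_{\tau i}\le\Psi_{\tau i}\le1$ and $\sum_i\Psi_{\tau i}(u_{\tau i})\le2a_\ell n$.
\item[(ii)] $\Delta(\Psi_{\tau i}(u)+a_\ell,\Psi_{\tau i}(u')+a_\ell)\le J_\ell(u-u')^2$.
\item[(iii)] $(\Phi_{\tau i}(u)-\Phi_{\tau i}(u'))^2\le\min\{J_\ell\bar\Psi(u-u')^2,\bar\Psi^2\}$, where $\bar\Psi=a_\ell+\max\{\Psi_{\tau i}(u),\Psi_{\tau i}(u')\}$.
\end{itemize}
Property (ii) follows from \eqref{eq:linkJ}. For $\ell=0$, (i) follows from $F^0\le F$, and (iii) from (ii) and \eqref{eq:elem}. For $\ell\ge1$, $\Phi_{\tau i}(u)\ne0$ implies $\max\{\lambda(u)\|z_i\|,\lambda(u)\|x\|,s_\ell\}<s_{\ell-1}$, and hence $\Psi_{\tau i}(u)=1$. Together with \eqref{eq:count} at stage $\ell-1$, this gives (i). Together with the Lipschitz bound, it gives (iii).

\medskip\noindent\textbf{Step 3.} We control how $\Phi_{\tau i}$ and $\Psi_{\tau i}$ vary with $\tau$. They are built from at most nine entries of minima of the form \eqref{eq:link}. Call these entries $\omega^k_{\tau i}$, $k\le9$. Each is $\Lambda$-Lipschitz, where $\Lambda=\sqrt{J_\ell}\ge1$. For fixed $k$, the entry depends on $\tau$ through a single number, namely $\beta$, $\|x\|/\beta$ or $s/\beta$. It is monotone in that number, in the same direction for all $i$ and $u$. Put
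\[
\theta^k_{\tau i}=4\Lambda\int_{-1}^1\omega^k_{\tau i}(u)\,du,\qquad \theta^k_\tau=\sum_i\theta^k_{\tau i}\in[0,8\Lambda n].
\]
For each $k$, the vectors $(\theta^k_{\tau i})_{i\le n}$ are therefore totally ordered coordinatewise as $\tau$ varies.

Any $2\Lambda$-Lipschitz $\omega:[-1,1]\to[-1,1]$ satisfies $\|\omega\|_\infty^2\le4\Lambda\int|\omega|$. Indeed, the graph of $|\omega|$ lies above a triangle of height $\|\omega\|_\infty$ and base $\|\omega\|_\infty/(2\Lambda)$. Apply this to $\omega^k_{\tau i}-\omega^k_{\tau'i}$, which has constant sign, to obtain
\begin{equation}\label{eq:nuis}
\max\big\{\|\Phi_{\tau i}-\Phi_{\tau'i}\|_\infty^2,\ \|\Psi_{\tau i}-\Psi_{\tau'i}\|_\infty^2\big\}\le2\sum_k|\theta^k_{\tau i}-\theta^k_{\tau'i}| .
\end{equation}
Divide the indices into at most $(1+8\Lambda/a_\ell^2)^9$ classes, on each of which every $\theta^k_\tau$ lies in an interval of length $a_\ell^2n$.

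\medskip\noindent\textbf{Step 4.} We apply Lemma~\ref{lem:contract} to one class. Let $o_i$ be the maximum of $\|\Psi_{\tau i}-\Psi_{\tau'i}\|_\infty$ over pairs in the class. By \eqref{eq:nuis} and the total order,
\[
\sum_io_i^2\le2\sum_k\big(\max_\tau\theta^k_\tau-\min_\tau\theta^k_\tau\big)\le18a_\ell^2n,
\]
so $\sum_io_i\le5a_\ell n$. Fix $\tau_0$ in the class and set $e_i=\Psi_{\tau_0i}+o_i+a_\ell$. For every $\tau$ in the class,
\[
\Psi_{\tau i}+a_\ell\le e_i\le\Psi_{\tau i}+2o_i+a_\ell,\qquad\text{and hence}\qquad\sum_ie_i(u_{\tau i})\le13a_\ell n .
\]
Adding the same nonnegative number to both arguments does not increase $\Delta$. So by (ii), the $e_i$ satisfy the hypothesis of Lemma~\ref{lem:contract} with $J=J_\ell$. By \eqref{eq:nuis} and the total order again,
\[
\|F^\ell_\tau-F^\ell_{\tau'}\|^2\le2\sum_i\big(\Phi_{\tau i}(u_{\tau i})-\Phi_{\tau i}(u_{\tau'i})\big)^2+4\sum_k|\theta^k_\tau-\theta^k_{\tau'}| .
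\]
In view of (iii), the family $F^\ell/2$ satisfies \eqref{eq:incr} with $Z_\tau=\sum_k\mathsf B_k(\theta^k_\tau)$, where the $\mathsf B_k$ are independent standard Brownian motions. On the class, $\E\max Z_\tau\le9a_\ell\sqrt n$. Thus the class has width at most $C\sqrt{J_\ell a_\ell n}$.

Over all centers there are at most $1+(2/a_\ell)(1+8\Lambda/a_\ell^2)^9\le e^{CJ_\ell}$ classes. By (i), $\|F^\ell_\tau\|^2\le2a_\ell n$. Fact (F2) now gives \eqref{eq:piece}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:lore}}

Write $J=J_h(\alpha)$, and let $K$ range over the functions $K_{x,\gamma}$. Within each bin these depend continuously on $(\phi(x),\gamma)$. All suprema may therefore be taken over a countable subfamily.

\medskip\noindent\textbf{Step 1.} We claim that for all inputs $x_1,\dots,x_n$ and all $m\ge\alpha n$,
\begin{equation}\label{eq:local}
\Wc\Big(\Big\{(K(x_i))_{i\le n}:\ \sum_iK(x_i)\le m\Big\}\Big)\le C_1\sqrt{Jm},
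\end{equation}
where $C_1$ is absolute. It suffices to treat finite subfamilies. By (F3), $k_\gamma$ is a radial kernel on a Hilbert space, with profile $\tilde h(r)=h(r^2)$ and bandwidth $\sqrt\gamma$. Since $1-r^2/r'^2\le2(1-r/r')$, we have $J_{\tilde h}\le4J_h$.

To account for the bins, choose one orthonormal vector per bin, and append $s$ times the vector of its bin to each embedded input. As $s\to\infty$, the resulting radial kernel values converge to the values $K(x_i)$. For large $s$ their sums are at most $\min\{n,2m\}$. Apply Lemma~\ref{lem:width} with $a=\min\{1,2m/n\}\ge\alpha$ and let $s\to\infty$ to obtain \eqref{eq:local}.

\medskip\noindent\textbf{Step 2.} We pass to deviations by offset symmetrization, as in \citet{lrs}. Let $\eta=\epsilon/12$ and $\lambda=\eta/32$. For a fixed function $U=U(X,Y)\in[-1,1]$, define
\[
S=\sup_K\sum_{i=1}^n\Big(U_iK(X_i)-\E[UK(X)]-\eta\big(K(X_i)+\E K(X)\big)\Big).
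\]
Replace the expectations by an independent copy of the sample using Jensen's inequality, and exchange each pair according to a random sign $\sigma_i$. Separating the two samples by convexity gives
\[
\E e^{\lambda S}\le\E\exp\Big(2\lambda\sup_K\sum_i(\sigma_iU_i-\eta)K(X_i)\Big)
\le\E\exp\Big(2\lambda\sup_K\sum_i(2G_i-\eta)K(X_i)\Big).
\]
The second inequality holds because, given the data, $2G_i$ dominates $\sigma_iU_i$ in the convex order.

Condition on the data and let $m_k=2^k\alpha n$. Group $0$ consists of the $K$ with $\sum_iK(X_i)\le m_0$. Group $k\ge1$ consists of those with $m_k/2<\sum_iK(X_i)\le m_k$. In group $k$ we have $\sum_iK(X_i)^2\le m_k$. By (F2), \eqref{eq:local} and the assumption on $n$,
\[
\E_G\exp\Big(4\lambda\sup_{K\in\text{group }k}\sum_iG_iK(X_i)\Big)\le\exp\big(4\lambda C_1\sqrt{Jm_k}+8\lambda^2m_k\big)\le e^{\lambda\eta m_k/2}.
\]
For $k\ge1$, the offset contributes a further factor of at most $e^{-\lambda\eta m_k}$. The assumption on $n$ also gives $\lambda\eta m_0\ge1$, so summing over the groups yields $\E e^{\lambda S}\le2e^{\lambda\eta m_0/2}$. By Markov's inequality,
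\[
\Pr[S>\eta\alpha n]\le2e^{-\eta^2\alpha n/64}\le\delta/6 .
\]

\noindent\textbf{Step 3.} Apply Step 2 with $U=\pm1$, $\pm R$ and $\pm\ind{f(X)=Y}$, and drop the arguments $x,\gamma$. With probability at least $1-\delta$, for all $(x,\gamma)$, both $|\hat A-A|$ and $|\hat M-M|$ are at most $\eta(\hat M+M+\alpha)$. This implies $\hat M\le3M+\alpha$, and hence
\[
|\hat A-A|,\ |\hat M-M|\ \le\ 6\eta\max\{M,\alpha\}=\tfrac\epsilon2\max\{M,\alpha\}.
\]
Since $|\slcehat|\le1$, Theorem~\ref{thm:upper} follows from the identity
\begin{equation}\label{eq:ratio}
M\,(\slcehat-\slce)=(\hat A-A)-\slcehat\,(\hat M-M).
\end{equation}
The same calculation applies with $\ind{f(X)=Y}$ in place of $R$. Finally, $M<\alpha$ implies $\hat M<2\alpha$ on this event, which proves Corollary~\ref{cor:lore}. \qed

\section{Formal Statement and Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Setting and Formal Statement}

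We assume at least two labels and two bins, and take $\gamma=1$. The estimator may be randomized, and it may know $f$, $\hp$, $\phi$ and the marginal law of $X$. It must succeed with probability at least $1-\delta$ on every instance under consideration.

\begin{theorem}\label{thm:formal}
Let $h$ be a profile, $p\in[1,2]$, $\alpha\le1/12$ and $\delta\le1/8$.
\begin{itemize}
\item[(a)] Let $d\ge1$ and $\epsilon\le1/10$. Estimating the MLCE to within $\epsilon$ under (C) requires $n\ge c\log(1/(\alpha\delta))/(\alpha\epsilon^2)$.
\item[(b)] Let $0\le r<r'$ and $0<\epsilon\le\frac{h(r)-h(r')}{100\max\{h(r),4\alpha\}}$. For all sufficiently large $d$, being $(\epsilon,\alpha)$-accurate at every $x$ requires $n\ge c\,Q_\alpha(r,r')/(\alpha\epsilon^2)$. If $h(r)\ge4\alpha$, this remains true under (C).
\end{itemize}
\end{theorem}

A uniformly accurate estimate of the SLCE yields an accurate estimate of the MLCE, so (a) applies to both tasks. Theorem~\ref{thm:lower} follows by combining (a) with (b) for a pair satisfying $Q_\alpha(r,r')\ge J_h(\alpha)/2$. If $J_h(\alpha)=\infty$, then $Q_\alpha(r,r')$ can be taken arbitrarily large.

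The upper bounds in Table~\ref{tab:rates} follow from Theorem~\ref{thm:upper} and Lemma~\ref{lem:J}, with $q=2$ in the first two rows and $q=1$ in the last. Part (a) gives the lower bounds in the first two rows, and the $\log(1/\delta)$ term in all rows. In the last two rows, choose $h(r)=4\alpha$ and $r'=1$ in (b). Then $1-r\le(4\alpha)^{1/q}$, so $Q_\alpha(r,1)\ge(4\alpha)^{1-2/q}$, and every $\epsilon\le1/100$ is allowed.

\subsection{Proof of Theorem~\ref{thm:formal}}

Unless stated otherwise, inputs have confidence $1/2$, so that $R=\pm1/2$. We say that an input has \emph{bias} $\eta$ if $R=1/2$ with probability $1/2+\eta$ at that input. Let $P_0$ be the law under which all biases are zero.

\medskip\noindent\textbf{Step 1.} We prove (a). Place $N=\lfloor1/\alpha\rfloor$ equally likely inputs on a line, so far apart that the kernel values between distinct inputs are at most $1/N$. All local masses lie in $[1/N,2/N]$, so (C) holds. Let $P_j$ give bias $\eta=5\epsilon$ to the $j$-th input only. The MLCE is zero under $P_0$, and at least $\eta/2>2\epsilon$ under each $P_j$.

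The likelihood ratio $\Lambda$ of $\frac1N\sum_jP_j^n$ with respect to $P_0^n$ satisfies
\[
\E_0\Lambda^2=1+\frac{(1+4\eta^2/N)^n-1}{N}\le1+\frac{e^{4n\eta^2/N}}{N}.
\]
The event that the estimate exceeds $\epsilon$ has probability at most $\delta$ under $P_0^n$ and at least $1-\delta$ under the mixture. Cauchy--Schwarz gives $(1-\delta)^2\le\delta\,\E_0\Lambda^2$. Hence $e^{4n\eta^2/N}\ge N/(2\delta)$, which proves (a).

\medskip\noindent\textbf{Step 2.} We reduce (b) to a geometric construction. For $t>t'\ge0$, put
\[
\bar t=\max\{t,4\alpha\},\qquad \pi=\alpha/\bar t,\qquad N=\max\Big\{2,\Big\lfloor\frac{\bar t}{2(t'+\alpha)}\Big\rfloor\Big\}.
\]
Let $s\ge8$ be an integer. Suppose there are inputs $z_{jk}$ ($j\le s$, $k\le N$) and $x_\sigma$ ($\sigma\in[N]^s$) with two properties. First, the kernel value between $x_\sigma$ and $z_{jk}$ is $t$ if $\sigma_j=k$, and $t'$ otherwise. Second, the kernel value between any two of the $z_{jk}$ is at least $t$. We claim that for $\epsilon\le(t-t')/(100\bar t)$, accuracy at every input requires
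\begin{equation}\label{eq:fano}
n\ge c\,\frac{s\,\Delta(t+\alpha,t'+\alpha)}{\alpha\epsilon^2}.
\end{equation}

Give each $z_{jk}$ probability $\pi/s$, for a total of $N\pi\le1/2$. Put the remaining probability on one extra input in another bin, with a fixed label distribution. Then $M(x_\sigma)=\pi(t+(N-1)t')\le3\alpha$. If $t\ge4\alpha$, then $\pi t=\alpha$ and (C) holds at every input.

The Gilbert--Varshamov bound gives a set $\mathcal V\subseteq[N]^s$ with $|\mathcal V|\ge N^{s/4}$ and pairwise Hamming distances at least $s/8$. For $\nu\in\mathcal V$, let $P_\nu$ give bias $\eta=50\epsilon\bar t/(t-t')\le1/2$ to the inputs $z_{j\nu_j}$, and no bias to the others. For $\nu'\ne\nu$, the values of $A(x_\nu)$ under $P_\nu$ and $P_{\nu'}$ differ by at least $\pi\eta(t-t')/8>6\alpha\epsilon$. By \eqref{eq:acc}, no estimate is accurate at $x_\nu$ under both laws. An accurate estimator therefore identifies $\nu$.

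We have $\mathrm{KL}(P_\nu\|P_0)\le\chi^2(P_\nu\|P_0)=4\pi\eta^2$. Fano's inequality gives $\frac78\log|\mathcal V|\le4n\pi\eta^2+\log2$. Since $|\mathcal V|\ge4$,
\[
n\ge c\,\frac{s\,(t-t')^2\log N}{\bar t\,\alpha\epsilon^2}.
\]
Finally, $y=(t+\alpha)/(t'+\alpha)$ lies in $[1,4N]$, so
\[
\log y\le(1-1/y)(1+\log y)\le C\,\frac{t-t'}{\bar t}\log N .
\]
This proves \eqref{eq:fano}.

\medskip\noindent\textbf{Step 3.} We construct the inputs for $t=h(r)$ and $t'=h(r')$. Let $\kappa=1-r/r'$. If $\kappa>1/100$, then $Q_\alpha(r,r')\le10^4\log(1+1/\alpha)$, and (b) follows from (a). Otherwise let $s=\lfloor1/(36\kappa^2)\rfloor\ge8$ and $\beta=(r'^2-r^2)/r\le3\kappa r$, so that $s\beta^2\le r^2/4$. With orthonormal vectors $\mathbf e_0$ and $\mathbf e_{jk}$, set
\[
\phi(z_{jk})=\frac r2\,\mathbf e_{jk},\qquad
\phi(x_\sigma)=\beta\sum_{j\le s}\mathbf e_{j\sigma_j}+\Big(r'^2-\frac{r^2}4-s\beta^2\Big)^{1/2}\mathbf e_0 .
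\]
The squared Euclidean distance from $\phi(x_\sigma)$ to $\phi(z_{jk})$ is $r'^2-\beta r\,\ind{\sigma_j=k}$. It equals $r^2$ if $\sigma_j=k$ and $r'^2$ otherwise. Distinct $z_{jk}$ are at distance $r/\sqrt2$. Both properties in Step 2 thus hold for $p=2$.

Euclidean space embeds isometrically in $L^p$ by means of Gaussian variables, and every finite subset of $L^p$ embeds isometrically in some $\ell_p^d$ \citep{ball}. So the construction exists for every $p\in[1,2]$. Since $s\ge c/\kappa^2$, \eqref{eq:fano} gives (b). \qed

\section{Proof of Proposition~\ref{prop:general}}\label{app:general}

\noindent\textbf{Step 1.} For the upper bound, put $\eta=\epsilon/8$ and take the cover in (B) at radius $\min\{1,\gamma\alpha\eta/L\}$. At a point of the cover, $K(X)$ and $RK(X)$ are bounded by one and have second moment at most $M$, where $M\ge\alpha$. By Bernstein's inequality, $|\hat A-A|$ and $|\hat M-M|$ are both at most $\eta M$, except with probability $4e^{-cn\alpha\eta^2}$. For the stated $n$, a union bound handles the whole cover.

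Moving from an input to its representative changes each of $A$, $\hat A$, $M$ and $\hat M$ by at most $\alpha\eta$. Both deviations are therefore at most $4\eta M$ at every input, and \eqref{eq:ratio} gives the claim.

\medskip\noindent\textbf{Step 2.} For the lower bound, first let $d\ge8$. Use Step 2 of the preceding proof with $s=d$, $t=e^{-1}\ge4\alpha$ and $t'=e^{-3/2}$, for which $N=2$. Let $z_{j1}$ and $z_{j2}$ have features $\pm\mathbf e_j/2$, and let the $x_\sigma$ have features in $\{\pm1\}^d$. The $\ell_\infty$ distance from $x_\sigma$ to $z_{jk}$ is $1$ when their $j$-th signs agree and $3/2$ otherwise. The $z_{jk}$ are within distance $1$ of each other. Placing the extra input at the origin puts all features in $[-1,1]^d$, so (A)--(C) hold. Then \eqref{eq:fano} gives $n\ge cd/(\alpha\epsilon^2)$.

The construction for Theorem~\ref{thm:formal}(a) works in any norm, and it satisfies (B) after the features and the bandwidth are rescaled together. It supplies the term $\log(1/(\alpha\delta))$, which also covers $d<8$. \qed

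\end{document}
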